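# Decompositions of Nonlinear Functions into Convex Bivariate Terms and the Convexity of Their Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2×2 Perspective Reformulation needs an objective function split into convex terms of two variables each. For a quadratic function, an exact splitting exists if and only if the Hessian is positive semidefinite and weakly scaled diagonally dominant. We give the corresponding characterization for nonlinear functions: a sum of continuous bivariate functions on a box is a sum of *convex* bivariate functions if and only if all its finite covers are convex. Covers of degree two suffice for quadratics, but no fixed degree suffices in general. For terms with Lipschitz Hessians on the unit cube, convexity of the covers of degree at most $d$ yields a decomposition after adding $O(1/\log^2 d)\|x\|^2$. The constant depends only on the Hessian bounds and on the number of terms per variable, and a polynomial in four variables shows that the rate is optimal. Under the same assumptions, approximate decompositions can be found by second-order cone programming. Applying the quadratic criterion point by point does not work: for every $n\ge3$, there is a sum of bivariate functions of $n$ variables that passes this test everywhere and is not even a sum of convex functions of $n-1$ variables.

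**Keywords:** *Mixed-Integer Nonlinear Programming, Perspective Reformulation, Partially Separable Functions, Scaled Diagonal Dominance, Graph Covers.*

## 1 Introduction

Consider a Mixed-Integer NonLinear Program (MINLP) with semicontinuous variables,

$$\min\{\,f(x)+c^Ty\ :\ (x,y)\in\mathcal C,\quad l_iy_i\le x_i\le u_iy_i,\quad y_i\in\{0,1\}\quad i\in N\,\},\tag{1}$$

where $N=\{1,\dots,n\}$ and $\mathcal C$ is convex. We assume that $f$ is *pairwise*, i.e.,

$$f(x)=\textstyle\sum_{p=(i,j)\in P}f^p(x_i,x_j)\tag{2}$$

for a set $P$ of pairs $i<j$. Every quadratic function has this form, as do the objectives of nonlinear regression and smoothing problems in which each residual involves two variables. The terms $f^p$ need not be convex, even when $f$ is.

Suppose that $f$ can be rewritten as $\sum_p g^p(x_i,x_j)$ with every $g^p$ convex. We call this a *2×2 decomposition* of $f$. Dropping a constant, let $g^p(0,0)=0$. One can then disaggregate the variables of each pair over the three nonzero configurations of $(y_i,y_j)$, and replace $g^p$ with

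$$y^{p,i}g^p\big(x_i^{p,i}/y^{p,i},0\big)+y^{p,j}g^p\big(0,x_j^{p,j}/y^{p,j}\big)+y^{p,p}g^p\big(x^{p,p}/y^{p,p}\big).\tag{3}$$

For quadratic $g^p$ this is the *2×2 Perspective Reformulation* of Frangioni, Gentile and Hungerford [5]. They also show that a positive semidefinite (PSD) matrix is a sum of PSD 2×2 blocks exactly when it is weakly scaled diagonally dominant (WSDD). However, (3) is convex for any convex $g^p$. It is therefore natural to ask which nonlinear functions have a 2×2 decomposition.

The obvious guess is that the Hessian should be decomposable at every point. We show that this is false for every $n\ge 3$ (Theorem 7.1). The correct condition involves the *covers* of $f$, which are obtained by taking $d$ copies of (2) and permuting, separately for each pair, which copies of the two variables interact. Our main result (Theorem 5.1) is that a function (2) with continuous terms on a box has a 2×2 decomposition if and only if all its covers are convex. For terms with Lipschitz Hessians on the unit cube we also determine how much is lost by stopping at degree $d$. The worst-case loss is of order $1/\log^2d$ (Theorems 6.1 and 6.2), whereas for quadratics it is zero already at $d=2$.

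We proceed in the following order. Section 2 recalls earlier work, and Section 3 introduces covers. Section 4 presents a Second-Order Cone Program (SOCP) that finds approximate decompositions. In Section 5 we turn its dual solutions into covers and obtain the characterization. Section 6 deals with covers of bounded degree, Section 7 with pointwise tests, and Section 8 concludes.

We use these conventions. The domain is a box $X=X_1\times\dots\times X_n$, where the $X_i$ are intervals with nonempty interior, possibly open or unbounded. All functions are real-valued. Index $i$ belongs to $\deg(i)\ge1$ pairs, so univariate terms can be absorbed into (2), and $\Delta=\max_i\deg(i)$. When it exists, $H^p$ is the Hessian of $f^p$. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, $|\cdot|$ acts entrywise, and $\log$ is the natural logarithm.

## 2 Related work on convex decompositions

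Let $Q$ be symmetric, with diagonal part $D$ and off-diagonal part $V$. By [5, Theorem 5.1], if $Q\succeq0$ and $D\succ0$, then three properties are equivalent: $Q$ is a sum of PSD 2×2 blocks, $D\pm|V|\succeq0$, and $Q$ is WSDD (see also [4]). Now $z^TQz$ and $z^T(D+|V|)z$ are both at least $|z|^T(D-|V|)|z|$, and zero rows can be discarded. Hence, for every symmetric $Q$,

$$Q\text{ is a sum of PSD 2×2 blocks}\iff D-|V|\succeq0.\tag{4}$$

The closest work to ours is that of Ruozzi and Tatikonda [9, Theorem 11]. They prove that a symmetric matrix with positive diagonal is strictly scaled diagonally dominant if and only if all its covers, or just its 2-covers, are positive definite. They then suggest convexity of all covers as a generalization of scaled diagonal dominance to arbitrary convex functions. Theorem 5.1 identifies that class for pairwise functions. To the best of our knowledge, this had been done only for quadratics. The proofs in [5, 9] rest on a Perron vector, which provides one scaling of the variables valid on the whole domain. In the nonlinear case no such scaling need exist (Remark 5.1).

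Moallemi and Van Roy [8] analyse message passing on sums of convex bivariate functions, assuming both the decomposition and a fixed scaling. Griewank and Toint [7] study how to make the terms of a partially separable function *locally* convex by shifting quadratic terms among them. They show that this is always possible exactly for the sparsity patterns that can be factorized without fill-in. Our question is global, because (3) evaluates the terms far from any given point, and it concerns an individual function with an arbitrary pattern.

Our proofs borrow several ideas. Realizing locally consistent rational distributions by finite covers is due to Vontobel and Koetter [12]. That construction does not apply directly here, because our dual solutions only have consistent second moments. We bridge the difference with a variant of the "embezzling" vector of van Dam and Hayden [11], damped by a sine window as in refinements of the Alon–Boppana bound [6]. The example in Section 6 encodes a regular tree with a distinguished end, a standard non-unimodular network [2]. The certificate in Section 7 is a pigeonhole pseudo-distribution of the kind used in the analysis of the Sherali–Adams hierarchy [10].

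## 3 Covers of a pairwise function

**Definition 3.1** *The function (2) is* 2×2-decomposable *(2×2D) on $X$ if $f=\sum_{p\in P}g^p$, where each $g^p$, $p=(i,j)$, is convex on $X_i\times X_j$.*

We also call a matrix 2×2D when it satisfies (4).

**Definition 3.2** *Let $\tau=[\tau^p]_{p\in P}$ be permutations of $\{1,\dots,d\}$. The corresponding* cover of degree $d$ *of $f$ is the function on $X^d$ given by*

$$f^\tau(x^1,\dots,x^d)=\sum_{p=(i,j)\in P}\ \sum_{r=1}^d f^p\big(x_i^r,\,x_j^{\tau^p(r)}\big).$$

Thus each index has $d$ copies, and for each $(i,j)\in P$ the copies of $i$ are matched with those of $j$. Both definitions are intrinsic to $f$.

**Observation 3.1** *The function $f^\tau$ does not depend on the choice of the terms in (2). Allowing pairs outside $P$ in Definition 3.1 does not change the notion.*

**Proof:** Suppose that bivariate functions $h^p$, one for each pair, sum to zero. A mixed difference in $x_i$ and $x_j$ annihilates all of them except $h^{(i,j)}$, so it annihilates that one too. Hence each $h^p$ is a sum of two univariate functions. The contribution of such a term to a cover does not depend on $\tau^p$, so every cover of $\sum_ph^p$ vanishes. This gives the first claim. Likewise, in a decomposition of $f$, a convex term on a pair outside $P$ is a sum of two univariate functions. These are convex, and they can be moved to pairs in $P$. □

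In particular, the covers of $\|x\|^2$ are again squared norms. We define

$$\begin{aligned}\sigma(f)&=\sup\{\delta\in\mathbb R: f-\tfrac\delta2\|x\|^2\text{ is 2×2D}\},\\ \sigma_d(f)&=\sup\{\delta\in\mathbb R:\text{all covers of }f-\tfrac\delta2\|x\|^2\text{ of degree at most }d\text{ are convex}\}.\end{aligned}$$

Both properties are preserved when $\delta$ decreases. The number $\sigma(f)$ measures the largest uniform diagonal that can be extracted while leaving a decomposable function. By Observation 3.1, every cover of a 2×2D function is a sum of convex terms, so

$$\sigma_1(f)\ge\sigma_2(f)\ge\dots\ge\sigma(f).\tag{5}$$

The next fact is essentially the argument of [9].

**Observation 3.2** *If the terms are $C^2$ and all covers of degree 2 are convex, then $\nabla^2f(x)$ is 2×2D for every $x\in X$. Consequently, $\sigma(f)=\sigma_2(f)$ for quadratic $f$.*

**Proof:** Let $Q=\nabla^2f(x)$, and let $\tau^{(i,j)}$ exchange the two copies exactly when $Q_{ij}>0$. The second derivative of $f^\tau$ at $(x,x)$ along $(z,-z)$ is $2z^T(D-|V|)z$. Now use (4). □

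## 4 An SOCP approach for finding approximate 2×2 decompositions

In this section $X$ is compact and the terms are $C^2$, with $\|H^p\|\le M$. For each $i$, choose a grid $A_i\subset X_i$ of $q\ge2$ points that includes both endpoints. Let $\omega$ be the maximum of $\|H^p(z)-H^p(z')\|$ over $p=(i,j)\in P$ and over $z,z'$ in a common cell of $A_i\times A_j$.

By the proof of Observation 3.1, the only freedom in (2) is to exchange univariate functions among the terms. Taking their second derivatives at the grid points as variables leads to

$$\begin{array}{rll}\hat\sigma=\max&\delta\\ \text{s.t.}&H^p(a,b)+diag\big(\eta^p_i(a),\eta^p_j(b)\big)\succeq0&\quad p=(i,j)\in P,\ a\in A_i,\ b\in A_j\\ &\sum_{p\ni i}\eta^p_i(a)=-\delta&\quad i\in N,\ a\in A_i.\end{array}\tag{6}$$

This is an SOCP with $q^2|P|$ three-dimensional cones.

**Proposition 4.1** *Each feasible solution of (6) yields a 2×2 decomposition of $f-\frac12(\delta-\Delta\omega)\|x\|^2$. Hence $\sigma(f)\ge\hat\sigma-\Delta\omega$.*

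**Proof:** Let $h^p_i$ be a function on $X_i$ whose second derivative is $\omega$ plus the piecewise linear interpolant of $\eta^p_i$. Set $g^p=f^p+h^p_i+h^p_j$. On each cell, $H^p$ differs from its bilinear interpolant by at most $\omega$ in norm. Therefore $\nabla^2g^p$ dominates the bilinear interpolant of the PSD matrices in (6), and $g^p$ is convex. Up to an affine function,

$$\textstyle\sum_pg^p=f+\frac12\sum_i(\deg(i)\,\omega-\delta)x_i^2 .$$

It remains to remove that affine function and add the convex terms $\frac12(\Delta-\deg(i))\omega x_i^2$. □

We next put the dual of (6) in a convenient form. For a given $w\in\mathbb R^n_+$ and $p=(i,j)$, write

$$\Theta^p_{ab}(\alpha,\beta,\gamma)=H^p_{11}(a,b)\,w_i^2\,\alpha+H^p_{22}(a,b)\,w_j^2\,\beta-2|H^p_{12}(a,b)|\,w_iw_j\,\gamma .$$

**Lemma 4.1** *There are a unit vector $w\in\mathbb R_+^n$, probability vectors $\mu_i$ on $A_i$, and numbers $\alpha^p_{ab},\beta^p_{ab}\ge0$ such that*

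$$\textstyle\sum_b\alpha^p_{ab}=\mu_i(a),\qquad\sum_a\beta^p_{ab}=\mu_j(b)\qquad p=(i,j)\in P,\tag{7}$$

$$\textstyle\sum_p\sum_{a,b}\Theta^p_{ab}\Big(\alpha^p_{ab},\,\beta^p_{ab},\,\sqrt{\alpha^p_{ab}\beta^p_{ab}}\Big)\le\hat\sigma.\tag{8}$$

**Proof:** Problem (6) is strictly feasible: take $\eta^p_i=-\delta/\deg(i)$ with $\delta$ very negative. It is bounded, because summing its constraints at a grid point $x$ gives $\nabla^2f(x)\succeq\delta I$. By conic duality [3], its dual attains the value $\hat\sigma$. That is, there are 2×2 matrices $F^p_{ab}\succeq0$ and numbers $\nu_i(a)$ with

$$\sum_b(F^p_{ab})_{11}=\nu_i(a),\quad\sum_a(F^p_{ab})_{22}=\nu_j(b),\quad\sum_{i,a}\nu_i(a)=1,\quad\sum_{p,a,b}tr\big(H^p(a,b)F^p_{ab}\big)=\hat\sigma .$$

Set $w_i^2=\sum_a\nu_i(a)$, $\mu_i=\nu_i/w_i^2$, $\alpha^p_{ab}=(F^p_{ab})_{11}/w_i^2$ and $\beta^p_{ab}=(F^p_{ab})_{22}/w_j^2$. If $w_i=0$, take instead $\mu_i$ uniform and the $\alpha$'s and $\beta$'s attached to $i$ equal to $1/q^2$. Then (7) holds, and (8) follows from $|(F^p_{ab})_{12}|\le w_iw_j(\alpha^p_{ab}\beta^p_{ab})^{1/2}$. □

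## 5 Exact 2×2 decompositions

We want to realize the left-hand side of (8), approximately, as a second derivative of a cover. If $\alpha^p=\beta^p$, one can read $\alpha^p_{ab}$ as the fraction of matched copies located at $(a,b)$, as in [12]. In general, however, the same group of matched copies must carry a share $\alpha^p_{ab}$ of the squared norm at one end and a different share $\beta^p_{ab}$ at the other. Moreover, the two vectors must remain almost parallel. The following lemma makes this possible.

For $\zeta\in\mathbb R^T$ and an integer $m\ge0$, let $\zeta^{(m)}$ be the list obtained by repeating each entry of $\zeta$ consecutively $m$ times. In scalar products, the shorter list is completed with zeros.

**Lemma 5.1** *For every integer $T\ge8$ there is a unit vector $\zeta\in\mathbb R^T$ such that, for all integers $m,m'\ge0$,*

$$\langle\zeta^{(m)},\zeta^{(m')}\rangle\ \ge\ \sqrt{mm'}-28\,(m+m')/\log^2T .$$

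The proof is a computation and is given in Appendix A.

**Proposition 5.1** *In the setting of Section 4, let $K\ge1$ and $T\ge8$ be integers, and let $d=2(q+1)KT$. Then*

$$\sigma_d(f)\le\hat\sigma+\Delta M\Big(\frac{3q^2}{\sqrt K}+\frac{56}{\log^2T}\Big).\tag{9}$$

**Proof:** Take the data of Lemma 4.1 and the vector $\zeta$ of Lemma 5.1.

*Rounding.* Round each $K\mu_i(a)$ up or down to an integer $m_i(a)$, in such a way that $\sum_am_i(a)=K$. By (7), $m_i(a)$ lies between $\sum_b\lfloor K\alpha^p_{ab}\rfloor$ and $\sum_b\lceil K\alpha^p_{ab}\rceil$, and similarly for $\beta$. We can therefore round $K\alpha^p_{ab}$ and $K\beta^p_{ab}$ up or down to integers $m^p_{ab}$ and $\bar m^p_{ab}$ with

$$\textstyle\sum_bm^p_{ab}=m_i(a),\qquad\sum_a\bar m^p_{ab}=m_j(b).\tag{10}$$

*Copies.* Each copy of $i$ receives a *label* in $A_i$ and a real *amplitude*. For each $a\in A_i$, create $m_i(a)T$ main copies with label $a$ and amplitudes $\zeta^{(m_i(a))}$. Also create $KT$ spare copies with label $a$ and amplitude 0. Each index now has $(q+1)KT$ copies, whose squared amplitudes sum to $K$.

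*Matchings.* Fix $p=(i,j)$. By (10), the main copies of $i$ can be partitioned into lists indexed by $(a,b)$, where list $(a,b)$ has label $a$ and amplitudes $\zeta^{(m^p_{ab})}$. Similarly, partition the main copies of $j$ into lists with label $b$ and amplitudes $\zeta^{(\bar m^p_{ab})}$.

For each $(a,b)$, extend the shorter of the two lists with spare copies carrying that list's label, and match the two lists in order. There are enough spare copies, since each side needs at most $KT$ in total. The copies left over are all spare and are equally many on the two sides. Match them arbitrarily.

*Signs.* Replace every copy $s$ by two copies $s^+$ and $s^-$. If $s$ and $t$ were matched for $p$ and have labels $(a,b)$, match $s^\pm$ with $t^\pm$ when $H^p_{12}(a,b)\le0$, and with $t^\mp$ otherwise. This defines a cover $\tau$ of degree $d$.

Let $\tilde x\in X^d$ assign to each copy its label. For a copy $s$ of $i$, let the entries of $v$ at $s^\pm$ be $\pm w_i/\sqrt{2K}$ times the amplitude of $s$. Then $\|v\|=1$ and

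$$v^T\nabla^2f^\tau(\tilde x)\,v=\sum_p\sum_{a,b}\Theta^p_{ab}\Big(\frac{m^p_{ab}}K,\ \frac{\bar m^p_{ab}}K,\ \frac{\langle\zeta^{(m^p_{ab})},\zeta^{(\bar m^p_{ab})}\rangle}K\Big).\tag{11}$$

*Errors.* Compare (11) with (8). The first two arguments of $\Theta^p_{ab}$ change by at most $1/K$. As they lie in $[0,1]$, their geometric mean changes by at most $2/\sqrt K$. By Lemma 5.1, the third argument thus decreases by at most

$$\frac2{\sqrt K}+\frac{28(m^p_{ab}+\bar m^p_{ab})}{K\log^2T}.$$

Sum over the $q^2$ pairs $(a,b)$, using $\sum_{a,b}(m^p_{ab}+\bar m^p_{ab})=2K$ and $2w_iw_j\le w_i^2+w_j^2$. The contribution of $p$ increases by at most

$$M(w_i^2+w_j^2)\big(3q^2/\sqrt K+56/\log^2T\big).$$

Finally, $\sum_p(w_i^2+w_j^2)\le\Delta$, and $\sigma_d(f)$ is at most (11). □

Letting $K,T\to\infty$, and using (5) and Proposition 4.1, gives the following.

**Corollary 5.1** *In the setting of Section 4,*

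$$\hat\sigma-\Delta\omega\ \le\ \sigma(f)\ \le\ \inf_d\sigma_d(f)\ \le\ \hat\sigma .$$

*Since $\omega\to0$ as the grids are refined, $\sigma(f)=\inf_d\sigma_d(f)$.*

We can now drop smoothness and compactness, and show that no margin is needed.

**Theorem 5.1** *Let $f$ be given by (2), with continuous terms, on an arbitrary box $X$. The following statements are equivalent:*

*(i) $f$ is 2×2D;*

*(ii) $\sigma(f)\ge0$;*

*(iii) every cover of $f$ is convex.*

**Proof:** (i) $\Rightarrow$ (ii) is trivial. (ii) $\Rightarrow$ (iii) follows from (5), because pointwise limits of convex functions are convex.

(iii) $\Rightarrow$ (i): After a translation, $[-\rho,\rho]^n\subseteq X$ for some $0<\rho\le1$. Let $\xi$ be a random vector with independent coordinates that share a smooth density with compact support in $(-\rho,\rho)$. For $k\ge2$ define

$$f_k(x)=\mathbb E\,f\big((1-\tfrac1k)x+\tfrac1k\xi\big)+\tfrac1k\|x\|^2 .$$

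This function is pairwise, its terms are smooth on the closure $\bar X$ of $X$, and $f_k\to f$ pointwise on $X$.

Each term of a cover involves two distinct variables. Hence $(f_k)^\tau$ is obtained from $f^\tau$ by the same formula, with $nd$ independent random coordinates. By (iii), $\sigma_d(f_k)\ge2/k$ for all $d$. Corollary 5.1 then gives a decomposition $f_k=\sum_pg_k^p$ on the compact box $\bar X\cap[-k,k]^n$.

Subtract from each $g^p_k$ an affine minorant that is exact at the origin. This yields

$$f_k=\ell_k+\textstyle\sum_p\hat g^p_k ,$$

where $\ell_k$ is affine, and each $\hat g^p_k$ is convex, nonnegative and zero at the origin. We have $\ell_k(0)=f_k(0)$ and $\ell_k(\pm\rho e_i)\le f_k(\pm\rho e_i)$, where $e_i$ is the $i$-th unit vector. So the coefficients of $\ell_k$ are bounded in $k$.

For each $x\in X$ and all large $k$, $0\le\hat g^p_k(x_i,x_j)\le f_k(x)-\ell_k(x)$, so these values are bounded as well. Take pointwise limits along a free ultrafilter. The limits $\ell$ and $\hat g^p$ are finite, $\ell$ is affine, each $\hat g^p$ is convex, and $f=\ell+\sum_p\hat g^p$ on $X$. Distributing $\ell$ among the terms proves (i). □

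**Remark 5.1** For $C^2$ terms, suppose that one vector $s>0$ satisfies $\partial_{ii}f(x)\,s_i\ge\sum_{j\ne i}|\partial_{ij}f(x)|\,s_j$ for all $i$ and $x$, a weak form of the condition in [8]. Each row of the Hessian of a cover has the entries of a row of $\nabla^2f$ at some point of $X$. All covers therefore inherit the condition and are convex, so $f$ is 2×2D. Unlike in the quadratic case, this condition is not necessary. The perspective function $x_1^2/x_2$ is trivially 2×2D on $[1,2]^2$, but at a point $x$ the inequalities force $s$ to be proportional to $x$.

## 6 Covers of bounded degree

We now quantify the convergence in (5). The upper bound does not depend on $n$.

**Theorem 6.1** *Let $X=[0,1]^n$. Suppose that the terms are $C^2$, with $\|H^p(z)\|\le M$ and $\|H^p(z)-H^p(z')\|\le M\|z-z'\|_\infty$ for all $z,z'$. Then, for every $d\ge2$,*

$$0\le\sigma_d(f)-\sigma(f)\le6000\,\Delta M/\log^2d .$$

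*Moreover, for every $\varepsilon>0$, problem (6) with $q=\lceil\Delta M/\varepsilon\rceil+1$ equally spaced points gives $\sigma(f)$ within $\varepsilon$, together with a 2×2 decomposition of $f-\frac12(\sigma(f)-\varepsilon)\|x\|^2$.*

**Proof:** On the uniform grid, $\omega\le M/(q-1)$. The second statement thus follows from Proposition 4.1 and Corollary 5.1.

For the first, note that $\sigma_1(f)\le\Delta M$. Adding $\frac M2(x_i^2+x_j^2)$ to each term shows that $\sigma(f)\ge-\Delta M$. This settles the case $d<8^9$, where $\log^2d<351$.

Otherwise, set $T=\lfloor d^{1/9}\rfloor\ge8$, $L=\log T$, $q=\lceil L^2\rceil+1$ and $K=q^6$. Since $q+1\le L^2+3\le T$, we have $2(q+1)KT\le T^9\le d$. Propositions 4.1 and 5.1 give

$$\sigma_d(f)-\sigma(f)\le\Delta M(1+3+56)/L^2 .$$

Finally, $d<(T+1)^9\le T^{10}$, so $L\ge(\log d)/10$. □

This slow rate cannot be improved, even for one fixed polynomial.

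**Theorem 6.2** *There are a pairwise polynomial $f$ in four variables, of degree at most 10, and a constant $c>0$ such that, on $[0,1]^4$,*

$$\sigma(f)=0\qquad\text{and}\qquad\sigma_d(f)\ge c/\log^2d\quad\text{for all }d\ge2 .$$

**Proof:** We work on $[1,4]^4$, since passing to the unit cube only multiplies $\sigma$ and $\sigma_d$ by 9. Let $P$ consist of all six pairs. We read "$x_i=j$" as "$i$ points to $j$". For $i\ne j$, define in the $(x_i,x_j)$-plane the two-point set and the linear form

$$Z_{i\to j}=\{x_i=j,\ x_j\in N\setminus\{i,j\}\},\qquad\ell_{i\to j}(v)=\sqrt2\,v_i-v_j .$$

*The terms.* For a linear form $\ell$ and a finite set $Z$ in the plane, let $\Phi[\ell,Z](z)=\phi(\ell(z))$, where $\phi(0)=\phi'(0)=0$ and $\phi''(t)=\prod_{z'\in Z}(t-\ell(z'))^2$. This is a convex polynomial, whose second derivative at $z$ along $v$ is $\ell(v)^2\prod_{z'\in Z}\ell(z-z')^2$. For $p=(i,j)$, set

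$$f^p=\Phi[\ell_{i\to j},Z_{j\to i}]+\Phi[\ell_{j\to i},Z_{i\to j}]+\int_{\|\ell\|=1}\Phi[\ell,Z_{i\to j}\cup Z_{j\to i}]\,d\ell .$$

The Hessian of the integral vanishes on $Z_{i\to j}\cup Z_{j\to i}$ and is positive definite elsewhere. The two sets are disjoint, and $\ell_{i\to j}$ is injective on integer points. Hence, on $Z_{i\to j}$, the form $v^TH^pv$ is a positive multiple of $\ell_{i\to j}(v)^2$, and symmetrically on $Z_{j\to i}$.

There is then a constant $c_0>0$ such that, for every $z\in[1,4]^2$ and every nearest integer point $\bar z$,

$$v^TH^p(z)v\ \ge\ c_0\cdot\begin{cases}\ell_{i\to j}(v)^2&\text{if }\bar z\in Z_{i\to j}\\ \ell_{j\to i}(v)^2&\text{if }\bar z\in Z_{j\to i}\\ v_i^2+v_j^2&\text{otherwise.}\end{cases}\tag{12}$$

Indeed, on small open discs around the four special points, (12) follows from the first or second summand of $f^p$. Outside these discs, $H^p$ is uniformly positive definite by compactness.

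*The value of $\sigma(f)$.* The terms are convex, so $\sigma(f)\ge0$. Consider a feasible solution of (6) with all grids equal to $\{1,2,3,4\}$, and write $\eta^{ij}$ for the variables of the pair $\{i,j\}$. Testing the conic constraints on $Z_{i\to j}$ with $(v_i,v_j)=(1,\sqrt2)$ gives

$$\eta^{ij}_i(j)+2\eta^{ij}_j(k)\ge0\qquad\text{for all distinct }i,j,k .$$

Add these 24 inequalities. Every variable $\eta^{ij}_j(k)$ with $k\ne j$ gets coefficient 2, including those with $k=i$. The sum is therefore

$$2\sum_{j}\sum_{k\ne j}\ \sum_{i\ne j}\eta^{ij}_j(k)=-24\,\delta .$$

Thus $\hat\sigma\le0$, and $\sigma(f)=0$ by Corollary 5.1.

*The covers.* Take a cover $\tau$ of degree at most $d$ and a point $\tilde x$. Label each copy with an integer nearest to its coordinate. If a copy $s$ of $i$ is matched with a copy $t$ of $j$, and their labels form a point of $Z_{i\to j}$, call $t$ the *parent* $\pi(s)$ of $s$.

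Each copy has at most one parent, because its label determines $j$. Each copy has at most two children: a copy of $j$ with label $j$ has none, and one with label $k\neq j$ can only have children that are copies of the two remaining indices. A copy without a parent therefore occurs in at least one term falling in the third case of (12).

Define a linear map $R$ by $(Rv)_s=v_{\pi(s)}/\sqrt2$, with $(Rv)_s=0$ if $s$ has no parent. Summing (12) gives

$$v^T\nabla^2f^\tau(\tilde x)\,v\ge c_0\|v-Rv\|^2 .$$

The bound on the number of children gives $\|R\|\le1$. There are at most $4d$ copies, so $\|R^hv\|^2\le4d\,2^{-h}\|v\|^2$ for every $h\ge1$. For $h=\lceil\log_2(16d)\rceil$ we obtain $\|R^h\|\le\frac12$, and hence

$$\tfrac12\|v\|\le\|v-R^hv\|\le h\|v-Rv\| .$$

It follows that $\sigma_d(f)\ge c_0/(4h^2)$, and $h\le6\log_2d$ for $d\ge2$. □

For this $f$ and $\varepsilon>0$, the polynomial $f-\varepsilon\|x\|^2$ is not 2×2D. By Theorems 6.1 and 6.2, the smallest degree of a nonconvex cover is $\exp(\Theta(\varepsilon^{-1/2}))$ as $\varepsilon\to0$.

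## 7 Tests based on the Hessian at single points

By Observation 3.2, a 2×2D function with $C^2$ terms has a 2×2D Hessian everywhere. We show that the converse fails, even if much larger terms are allowed.

For $k\ge2$, let $\phi_k$ be a function with

$$\phi_k''(s)=\Big|\sum_{r=0}^{k-1}e^{2\pi\sqrt{-1}\,rs}\Big|^2 .$$

This second derivative is nonnegative and 1-periodic, and it vanishes exactly on $\frac1k\mathbb Z\setminus\mathbb Z$. For a set $E$ of pairs and $\varepsilon>0$, consider

$$f(x)=\tfrac12\sum_{i<j}(jx_i-ix_j)^2+\sum_{(i,j)\in E}\phi_k(x_i-x_j)-\tfrac\varepsilon2\|x\|^2.\tag{13}$$

With $\theta=(1,2,\dots,n)^T$, its Hessian is $W(x)-\varepsilon I$, where

$$W(x)=\|\theta\|^2I-\theta\theta^T+\sum_{(i,j)\in E}\phi_k''(x_i-x_j)(e_i-e_j)(e_i-e_j)^T .$$

All off-diagonal entries are negative. By (4), the Hessian at a point is therefore 2×2D if and only if it is PSD.

**Theorem 7.1** *For every $n\ge3$ there is a real-analytic, strongly convex, pairwise function on $\mathbb R^n$ whose Hessian is 2×2D at every point, but which on $[0,1]^n$ is not a sum of convex functions of at most $n-1$ variables each.*

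**Proof:** In (13), let $E$ contain all pairs and let $k=n-1$. The matrix $W(x)$ is PSD, and its kernel is contained in the span of $\theta$. If $\theta^TW(x)\theta=0$, then the numbers $(n-1)(x_i-x_1)$ are $n$ integers that are pairwise incongruent modulo $n-1$, which is impossible. Thus $W(x)\succ0$ for all $x$. By continuity and periodicity, we can choose $\varepsilon>0$ with $W(x)\succeq2\varepsilon I$ everywhere. This gives all the claims but the last.

Let $A=\{r/(n-1):r=0,\dots,n-2\}$. For $S\subsetneq N$, let $\mathbb E_Sg$ be the average of $g$ over the points whose coordinates in $S$ are distinct elements of $A$ and whose other coordinates are zero. Define

$$\Lambda g=\textstyle\sum_{S\subsetneq N}(-1)^{n-1-|S|}\,\mathbb E_Sg .$$

Suppose that $g$ depends only on the variables in some $J\subsetneq N$. Then $\mathbb E_Sg=\mathbb E_{S\cap J}g$. Moreover, $\sum_{S\subseteq N}(-1)^{n-1-|S|}\mathbb E_{S\cap J}g=0$, as one sees by pairing the sets that differ in a fixed index outside $J$. Isolating the term $S=N$ gives

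$$\Lambda g=\mathbb E_Jg.\tag{14}$$

Assume that $f$ is a sum of convex functions of at most $n-1$ variables on $[0,1]^n$. For small $t>0$, apply (14) to the nonnegative second differences of these functions along $\theta$. This gives

$$\Lambda\big[f(x+2t\theta)-2f(x+t\theta)+f(x)\big]\ge0 .$$

Dividing by $t^2$ and letting $t\to0$ yields $\Lambda[\theta^T\nabla^2f\,\theta]\ge0$. On the other hand,

$$\theta^T\nabla^2f(x)\,\theta=\textstyle\sum_{i<j}(i-j)^2\phi_{n-1}''(x_i-x_j)-\varepsilon\|\theta\|^2 .$$

By (14), $\Lambda$ annihilates each term of the sum, and $\Lambda1=1$. Hence $\Lambda[\theta^T\nabla^2f\,\theta]=-\varepsilon\|\theta\|^2<0$, a contradiction. □

The pointwise test is also hard to carry out, as is testing convexity of quartic polynomials [1].

**Proposition 7.1** *Given $E$, it is coNP-hard to decide whether the function (13), with $k=3$ and $\varepsilon=n^{-5}$, has a 2×2D Hessian at every point of $[0,1]^n$.*

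The proof is in Appendix A. For these same functions, $M$ in Theorem 6.1 is polynomial in $n$. Thus an SOCP of polynomial size approximates $\sigma(f)$ to any inverse-polynomial accuracy, although $\sigma(f)$ accounts for infinitely many covers.

## 8 Conclusions

Beyond quadratics, the known descriptions of 2×2-decomposability are no longer equivalent. Diagonal dominance with a fixed scaling is too strong. Diagonal dominance with a scaling that depends on the point is too weak, and so is convexity of the covers up to any fixed degree. Convexity of all covers remains exact. For $C^2$ terms on a compact box, (6) gives a practical way to look for the terms needed in (3), and a negative optimal value proves that none exist.

We have not studied which decomposition gives the best bound for (1), and we report no computational tests. A characterization of the sums of convex functions of $k\ge3$ variables is also left open. There, terms can exchange multivariate functions, so Observation 3.1 no longer applies.

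## A Proofs of Lemma 5.1 and Proposition 7.1

**Proof of Lemma 5.1.** Let $L=\log T\ge2$. Set $\chi(s)=\sqrt{2/L}\,\sin(\pi s/L)$ on $[0,L]$ and $\chi=0$ elsewhere, so that $\|\chi\|=1$ and $\|\chi'\|=\pi/L$. The function $\psi(t)=\chi(\log t)/\sqrt t$ is supported on $[1,T]$ and has norm 1 in $L^2(0,\infty)$.

The claim is trivial if $mm'=0$, so let $m,m'\ge1$ and $\lambda=|\log(m/m')|$. The dilation $U_mg(t)=m^{-1/2}g(t/m)$ is an isometry, and $U_m\psi(t)=\chi(\log t-\log m)/\sqrt t$. Therefore

$$\|U_m\psi-U_{m'}\psi\|\le\lambda\|\chi'\|=\pi\lambda/L .$$

Let $\bar\psi$ be obtained by averaging $\psi$ over each interval $(r-1,r]$. We use the Poincaré inequality on these intervals, together with $|\chi'(s)|\le\sqrt2\pi L^{-3/2}$ and $|\chi(s)|\le\sqrt2\pi L^{-3/2}s$. This gives

$$\|\psi-\bar\psi\|^2\le\frac{\|\psi'\|^2}{\pi^2}=\frac1{\pi^2}\int_0^L\Big(\chi'-\frac\chi2\Big)^2e^{-2s}ds\le\frac2{L^3}\int_0^\infty\Big(1+\frac s2\Big)^2e^{-2s}ds\le\frac1{L^2}.$$

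Averaging is an orthogonal projection, so $\|\bar\psi\|^2\ge3/4$. Let $\zeta$ list the values of $\bar\psi/\|\bar\psi\|$ on the intervals $r=1,\dots,T$. Then

$$\sqrt{mm'}-\langle\zeta^{(m)},\zeta^{(m')}\rangle=\sqrt{mm'}\ \frac{\|U_m\bar\psi-U_{m'}\bar\psi\|^2}{2\|\bar\psi\|^2}\le\frac23\sqrt{mm'}\ \frac{(2+\pi\lambda)^2}{L^2}.$$

By the Cauchy–Schwarz inequality,

$$(2+\pi\lambda)^2\le(2+4\pi^2)\Big(2+\frac{\lambda^2}4\Big)\le42\cdot2\cosh\frac\lambda2=42\,\frac{m+m'}{\sqrt{mm'}} .$$

The last two displays give the claim. □

**Proof of Proposition 7.1.** Let $n\ge2$. We show that the Hessian is PSD throughout $[0,1]^n$ if and only if the graph $(N,E)$ is not 3-colourable.

A 3-colouring gives a point $x\in\{0,\frac13,\frac23\}^n$ with $W(x)\theta=0$. At this point $W(x)-\varepsilon I$ is not PSD.

Suppose now that there is no 3-colouring, and fix $x$. Among $n$ points on a circle of length 1 there is a gap of length at least $1/n$. Hence, for some $\gamma$, all fractional parts of $3x_i-\gamma$ lie in $[0,1-1/n]$. Colour $i$ by $\lfloor3x_i-\gamma\rfloor$ modulo 3. Some $(i,j)\in E$ is monochromatic, so $x_i-x_j$ is within $\frac13-\frac1{3n}$ of an integer. Consequently,

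$$1+2\cos\big(2\pi(x_i-x_j)\big)\ge1+2\cos\Big(\frac{2\pi}3-\frac{2\pi}{3n}\Big)\ge\sqrt3\,\sin\frac{2\pi}{3n}\ge\frac2n .$$

Since $\phi_3''(s)=(1+2\cos2\pi s)^2$, we get $\phi_3''(x_i-x_j)\ge4/n^2$. Write any vector as $v=t\theta+z$ with $z\perp\theta$. Then

$$v^TW(x)v\ge\|\theta\|^2\|z\|^2+4(v_i-v_j)^2/n^2 .$$

Because $|\theta_i-\theta_j|\ge1$, we have $t^2\le2(v_i-v_j)^2+4\|z\|^2$. Using $1\le\|\theta\|^2\le n^3$, we conclude that

$$\|v\|^2\le2\|\theta\|^2(v_i-v_j)^2+5\|\theta\|^2\|z\|^2\le n^5\,v^TW(x)v .$$

Hence $W(x)\succeq\varepsilon I$. □
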